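# HORIZON-FREE TASK VECTOR ESTIMATION WITH MULTI-DISCOUNT SUCCESSOR FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Successor features (SFs) reduce policy evaluation on a new task to estimating a task vector. A recent analysis interpolates between reward regression and the projected Bellman equation and finds a tradeoff: the best squared-error factor, $1/(1-\gamma^2)$, belongs to the endpoint that can be unstable off-policy. We interpolate the discount of the SFs instead, and choose it by matching the residual of reward regression. On-policy, the factor becomes $\theta(2-\theta)/(1-\gamma^2)$, where $\theta$ is the ratio of the best reward error to the best value error, clipped to $[1-\gamma^2,1]$. This constant is optimal among SF-based rules throughout that interval. It yields a bound on the normalized value error with no dependence on the horizon or the mixing time, which no choice of the earlier interpolation parameter achieves. The estimator exists and has an error bound for every full-support sampling distribution. An incremental version, using SFs at logarithmically many discounts, converges almost surely with no stability threshold.

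## 1 INTRODUCTION

Successor features separate what an agent knows about the dynamics from what it must learn about a task (Dayan, 1993; Barreto et al., 2017). The discounted sums of features under a policy are computed once, without rewards. When a task arrives, sampled rewards determine a task vector, and its inner product with the SFs estimates the Q-function.

If the reward is not linear in the features, the choice of estimator matters. Anonymous (2027) studies reward regression, written as a projected reward equation (PRE), and the projected Bellman equation (PBE), and joins them by a parameter $\eta\in[0,1]$. The main result there has two parts. Under stationary sampling, the approximation factor decreases in $\eta$ to $1/(1-\gamma^2)$ (Proposition 4.2 of that paper). Under general sampling, the stochastic update converges when $\eta$ is below an instance-dependent threshold (Theorem 4.5 of that paper). The most accurate setting may therefore be unavailable. Even when it is available, its guarantee deteriorates as $\gamma\to1$.

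We strengthen both parts by using SFs of the same features at shorter horizons. Let $\varepsilon_Q$ and $\varepsilon_R$ be the smallest value error and the smallest reward error of any task vector. **i)** We construct an estimator with no tuning parameter whose guarantee is at least as strong as that of every $\eta$, for both stationary and reversible chains. Its squared on-policy error is at most $2\varepsilon_Q\varepsilon_R/(1-\gamma)$, and it also has off-policy guarantees. **ii)** We prove a matching lower bound on the factor. **iii)** We show that additional information is necessary: there are instances where our normalized error tends to zero while that of every $\eta$ stays at least $1/3$.

We then give an incremental algorithm that converges under every full-support sampling distribution. Its limit meets these bounds up to a factor $1+\tau$, for any chosen $\tau\in(0,1]$. It uses the same independent reward samples as the earlier update. Its additional SFs are reward-free and shared by all tasks.

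## 2 PRELIMINARIES

**Notations.** For a distribution $\mu>0$ with diagonal matrix $D_\mu$, let $\langle x,y\rangle=x^\top D_\mu y$. The associated vector and operator norms are written $\|\cdot\|$. The column space and spectrum of a matrix are $\mathrm{col}(\cdot)$ and $\mathrm{spec}(\cdot)$.

**Markov Decision Process.** Fix a finite MDP, a policy and a discount $\gamma\in(0,1)$. Let $P$ be the transition matrix on state–action pairs and $R$ the expected reward vector. Put $A=I-\gamma P$, so that the Q-function is $Q=A^{-1}R$. Samples are independent pairs $(s_k,a_k)\sim\mu$ with rewards $r_k=r(s_k,a_k,s_k')$.

We say that $\mu$ has *mismatch at most $C$* if $P$ has a stationary distribution $\nu>0$ with $\max(\nu/\mu)\le C\min(\nu/\mu)$. The case $C=1$ is the stationary, or on-policy, case.

**Successor features.** Let $\Phi$ be a feature matrix of full column rank $d$. For $\beta\in[0,\gamma]$ define
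$$\Psi_\beta=(I-\beta P)^{-1}\Phi,\qquad \Psi=\Psi_\gamma .$$
The rows of $\Phi,\Psi_\beta,\Psi$ are $\phi^\top,\psi_\beta^\top,\psi^\top$. As in the analysis of Anonymous (2027), the SFs are exact. Let $\Gamma$ be the orthogonal projection onto $\mathrm{col}(\Psi)$, and set
$$\varepsilon_Q=\min_w\|Q-\Psi w\|,\qquad \varepsilon_R=\min_w\|R-\Phi w\| .$$
The minimizers are $w^*$ and $w_{\rm PRE}$, and they generally differ. Since $R-\Phi w=A(Q-\Psi w)$,
$$\varepsilon_R\le\|A\|\,\varepsilon_Q,\qquad \varepsilon_Q\le\|A^{-1}\|\,\varepsilon_R. \tag{1}$$
The two errors thus vanish together. In that case our estimator is exact and all bounds below are read as zero. Otherwise we write $\theta=\varepsilon_R/\varepsilon_Q$. On-policy, $\|P\|\le1$ by Jensen's inequality, so $1-\gamma\le\theta\le1+\gamma$.

**Related Works.** The closest work is Anonymous (2027), whose estimator $w_\eta$ solves $(\eta\Psi+(1-\eta)\Phi)^\top D_\mu(R-\Phi w)=0$. On-policy it satisfies
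$$\|Q-\Psi w_\eta\|^2\le\kappa_\eta^{\rm stat}\varepsilon_Q^2,\qquad \kappa_\eta^{\rm stat}=\frac{[1+(1-\eta)\gamma^2]^2}{(1-\gamma^2)[1-(1-\eta)^2\gamma^2]}\ \ge\ \frac1{1-\gamma^2}. \tag{2}$$
This family mixes temporal-difference (TD) learning with Bellman residual minimization, as do Baird (1995) and Johns et al. (2009); see also Scherrer (2010). Reward regression also has the elementary bound $\|Q-\Psi w_{\rm PRE}\|\le\|A^{-1}\|\varepsilon_R$ (cf. McLeod et al., 2021).

The analysis of the PBE goes back to Tsitsiklis and Van Roy (1997). Yu and Bertsekas (2010) give instance-dependent factors. Mou et al. (2023) prove lower bounds showing that such factors cannot be improved in general, and Amortila et al. (2023) do so off-policy, where the PBE error can be arbitrarily large (Kolter, 2011). These results measure misspecification by $\varepsilon_Q$ alone. By Proposition 4.5 below, no sharper analysis of the PBE can give our bound.

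Horizon-independent guarantees are known under reversibility, in the Dirichlet norm (Ollivier, 2018), and for elliptic diffusions (Mou and Zhu, 2024). We assume neither. Recent off-policy methods use occupancy weights (van der Laan and Kallus, 2025) or mix one-step and two-step residuals (Biswas et al., 2026). We use no density ratios and no consecutive rewards.

Several ingredients are borrowed. Prediction at multiple discounts appears in Momennejad and Howard (2018) and Fedus et al. (2019). Our choice of discount is a form of the discrepancy principle of Morozov (1966), recently applied to conditional moment models by Tan and Syrgkanis (2026). Balancing an error against a residual also underlies the streamline diffusion method (Johnson et al., 1984). Our algorithm solves its linear systems with the gradient-TD recursion of Sutton et al. (2008). Table 1 compares the guarantees.

**Table 1:** Guarantees for task vector estimators. Here $\bar\theta$ is $\theta$ clipped to $[1-\gamma^2,1]$.

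| Estimator | On-policy factor | Off-policy convergence | SF discounts |
|---|---|---|---|
| PRE | $\min\{(\frac{1+\gamma^2}{1-\gamma^2})^2,\frac{\theta^2}{(1-\gamma)^2}\}$ | always | $\gamma$ |
| Anonymous (2027) | $\kappa_\eta^{\rm stat}$ | for $\eta$ below a threshold | $\gamma$ |
| PBE | $\frac1{1-\gamma^2}$ | a solution may not exist | $\gamma$ |
| Ours | $\frac{\bar\theta(2-\bar\theta)}{1-\gamma^2}$ | always, at a cost of $(1+\tau)^2$ in the factor | $\gamma$ and smaller |

## 3 THE DISCOUNT-INTERPOLATED EQUATION

The PRE residual is small, and the PBE residual is orthogonal to the SFs. This section constructs a reward model whose residual has both properties.

### 3.1 The Equation and Its Task Vector

Let $R_0=R-\Phi w_{\rm PRE}$, so that $\|R_0\|=\varepsilon_R$. We fit $R_0$ by the SFs at discount $\beta$ and test the fit against the SFs at discount $\gamma$:
$$\Psi^\top D_\mu(R_0-\Psi_\beta u)=0. \tag{3}$$
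The matrix of this system is $M_\beta=\Psi^\top D_\mu\Psi_\beta$. At $\beta=\gamma$ it is positive definite, and the solution $u_\gamma$ satisfies $\Psi u_\gamma=\Gamma R_0$.

A *candidate* is a solution $(\beta,u)$ of (3) with $\beta\in[0,\gamma)$. Its task vector is
$$w=w_{\rm PRE}+(1+t)u-t\,u_\gamma,\qquad t=\frac{\beta}{\gamma-\beta}. \tag{4}$$
At $\beta=0$ this is a PBE solution. We also define the residual, value error and discrepancy of a candidate:
$$h=R_0-\Psi_\beta u,\qquad e=A^{-1}h,\qquad \Delta=\|h\|^2-\varepsilon_R^2 .$$

**Lemma 3.1.** *For every $\mu$ and every candidate, $\Psi(w^*-w)=\Gamma e$ and*
$$\langle e,h\rangle\ \le\ \varepsilon_Q\|h\|+t\|h\|(\varepsilon_R-\|h\|)\ \le\ \varepsilon_Q\|h\|-\tfrac t2\Delta. \tag{5}$$

Appendix A.1 contains the proof. The first identity says that $\Psi w$ is the projected Q-function of the reward model $\Phi w_{\rm PRE}+\Psi_\beta u$.

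**Remark 3.2** (Connection to TD($\lambda$))**.** The matrix $M_\beta$ is the TD($\lambda$) matrix for features $\Psi$ and $\lambda=\beta/\gamma$. The right-hand side of TD($\lambda$) is $\Psi^\top D_\mu(I-\beta P)^{-1}R$, whose estimation uses rewards along trajectories. Equation (3) uses only the reward at the sampled pair.

### 3.2 Choice of the Discount

Call a candidate *balanced* if $\Delta=0$. Inequality (5) then gives $\langle e,Ae\rangle\le\varepsilon_Q\varepsilon_R$. The discrepancy is a difference of two mean squared reward errors, so it can be estimated from samples, and the reward noise cancels.

**Lemma 3.3.** *A balanced candidate exists for every $P,\mu,\Phi$ and $R$, including when the PBE has no solution.*

See Appendix A.2. From now on, $\hat w$ denotes the task vector of any balanced candidate.

## 4 APPROXIMATION, OPTIMALITY AND STABILITY

We first bound the error of $\hat w$, then give lower bounds, and finally turn to computation from samples.

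### 4.1 Approximation Error

Let $\ell=1-\gamma$. For $L\ge\ell$ define
$$\kappa_L(\theta)=\frac{\bar\theta\,(\ell+L-\bar\theta)}{\ell L},\qquad \bar\theta=\theta\text{ clipped to }\Big[\frac{2\ell L}{\ell+L},\ \frac{\ell+L}2\Big].$$
Write $\kappa=\kappa_{1+\gamma}$. Thus $\kappa(\theta)=\bar\theta(2-\bar\theta)/(1-\gamma^2)$, with $\theta$ clipped to $[1-\gamma^2,1]$.

**Theorem 4.1** (Guarantees for the balanced estimator)**.**

(i) ***(Stationary case.)*** *If $\mu$ is stationary, then*
$$\|Q-\Psi\hat w\|^2\le\kappa(\theta)\,\varepsilon_Q^2 .$$

(ii) ***(Reversible case.)*** *If $D_\mu P=P^\top D_\mu$, the same holds with $\kappa_L(\theta)$, where $L=\max\mathrm{spec}(A)$.*

(iii) ***(Off-policy case.)*** *For every $\mu$, we have $\|Q-\Psi\hat w\|^2\le\varepsilon_Q^2+\|A^{-1}\|^2\varepsilon_R^2$. If $\mu$ has mismatch at most $C$, then also*
$$\|Q-\Psi\hat w\|\le\sqrt{\kappa(\theta)}\;\varepsilon_Q+\frac{\gamma}{1-\gamma^2}\cdot\frac{C-1}{\sqrt C}\;\varepsilon_R. \tag{6}$$

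We prove this in Appendix B.2. For every $\eta$ we have $\kappa(\theta)\le1/(1-\gamma^2)\le\kappa_\eta^{\rm stat}$, and the first inequality is strict whenever $\varepsilon_R<\varepsilon_Q$. As $\theta$ decreases, $\kappa(\theta)$ falls to $1+\gamma^2$. Likewise, $\kappa_L(\theta)\le(\ell+L)^2/(4\ell L)$, which is the best reversible constant of Anonymous (2027). By (1), the first bound in (iii) is within a factor $\sqrt2$, in norm, of the elementary bound for reward regression. The estimator needs no knowledge of $\theta$, $L$ or $C$.

**Corollary 4.2** (Horizon-free guarantee)**.** *If $\mu$ is stationary, then*
$$\|Q-\Psi\hat w\|^2\le\frac{2\,\varepsilon_Q\,\varepsilon_R}{1-\gamma}. \tag{7}$$
*In particular, if $\|R\|\le1$ and $\bar\varepsilon=(1-\gamma)\varepsilon_Q$, then $(1-\gamma)\|Q-\Psi\hat w\|\le\sqrt{2\bar\varepsilon}$.*

**Remark 4.3.** When $\|R\|\le 1$, the normalized function $(1-\gamma)Q$ has norm at most one. On this scale the best bound in (2) is $\bar\varepsilon/\sqrt{1-\gamma^2}$, which says nothing unless $\bar\varepsilon<\sqrt{1-\gamma^2}$. Corollary 4.2 gives a small error whenever $\bar\varepsilon$ is small, uniformly over discounts, chains and features.

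### 4.2 Optimality and Counterexamples

A possibly randomized rule for choosing $w$ is *SF-based* if it depends on the instance only through $\mu$, $R$, the matrices $\Psi_\beta$ for $\beta\in[0,\gamma]$, and the conditional law of $(\psi_\beta(s',a'))_\beta$ given $(s,a)$. Our estimator is such a rule.

A rule is *single-discount* if it uses only $\mu,R,\Phi,\Psi$ and the conditional law of $\psi(s',a')$. Rewards are deterministic in the examples below. There, single-discount rules include every method that uses the inputs of the update of Anonymous (2027), even with infinitely many samples.

**Theorem 4.4** (The factor is optimal)**.** *Fix $\gamma\in(0,1)$, $\theta\in[1-\gamma^2,1]$ and $\iota>0$. There are two finite instances with $d=1$, stationary $\mu$ and $|\varepsilon_R/\varepsilon_Q-\theta|\le\iota$ such that every SF-based rule satisfies*
$$\mathbb E\|Q-\Psi w\|^2\ge(\kappa(\theta)-\iota)\,\varepsilon_Q^2$$
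*on at least one of them.*

Appendix C.1 gives the construction. Since $\kappa(\theta)\ge\theta/(2(1-\gamma))$ on this interval, (7) is also tight up to a factor of four. Appendix C.3 shows that the coefficient of $\varepsilon_R$ in (6) is asymptotically sharp as $C$ and $\gamma$ tend to one.

The next result compares actual errors, rather than upper bounds.

**Proposition 4.5** (Failure of single-discount rules)**.** *Let $N\ge8$ be an integer and $\gamma=1-N^{-2}$.*

(i) *There are two instances with stationary $\mu$ and $|R|\le1$ on which $(1-\gamma)\|Q-\Psi\hat w\|\le\sqrt{\pi/N}$, while every single-discount rule has $(1-\gamma)\,\mathbb E\|Q-\Psi w\|\ge1/3$ on at least one of them.*

(ii) *There is one instance with stationary $\mu$ and $|R|\le1$ on which the same upper bound holds for $\hat w$, while $(1-\gamma)\|Q-\Psi w_\eta\|\ge1/3$ for all $\eta\in[0,1]$.*

The instances are in Appendix C.2. Even an $\eta$ chosen with knowledge of $Q$ can therefore lose a factor of order $(1-\gamma)^{-1/2}$ in squared error.

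### 4.3 Stability of the Incremental Update

An incremental method should use finitely many discounts, fixed before the task is seen. Choose an accuracy $\tau\in(0,1]$ and a range parameter $\Lambda\ge1$. Draw $t_0$ uniformly from $[\tau/(2\Lambda),\tau/\Lambda]$, independently of the samples, and set
$$m=\Big\lceil\frac{\log(6\Lambda^2/\tau^2)}{\log(1+\tau)}\Big\rceil,\qquad t_j=t_0(1+\tau)^j,\qquad \beta_j=\frac{\gamma t_j}{1+t_j}\quad(0\le j\le m).$$
Also let $\beta_{m+1}=\gamma$.

**Selection rule.** Given vectors $w_0,\dots,w_m$ and numbers $\Delta_0,\dots,\Delta_m$, let $i$ be the least index with $\Delta_i\le0$. Return $w_0$ if $i=0$, and $w_m$ if there is no such index. Otherwise return $\lambda w_{i-1}+(1-\lambda)w_i$, where $\lambda\in[0,1)$ solves
$$\lambda\,t_{i-1}\Delta_{i-1}+(1-\lambda)\,t_i\Delta_i=0. \tag{8}$$

> **Algorithm 1** Multi-discount task vector update
>
> Initialize $p$ and $u_j,v_j,\Delta_j$ to zero for $0\le j\le m+1$.
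>
> **for** $k=0,1,2,\dots$ **do**
>
> 1. Draw $(s_k,a_k)\sim\mu$ and observe $r_k$. Evaluate all features at $(s_k,a_k)$.
> 2. Set $g=r_k-\phi^\top p$ and $g_j=g-\psi_{\beta_j}^\top u_j$.
> 3. Update simultaneously, for all $j$:
> $$p\leftarrow p+\alpha_k\,\phi\,g,\qquad v_j\leftarrow v_j+\alpha_k(\psi\,g_j-v_j),$$
> $$u_j\leftarrow u_j+\alpha_k\,\psi_{\beta_j}(\psi^\top v_j),\qquad \Delta_j\leftarrow\Delta_j+\alpha_k(g_j^2-g^2-\Delta_j).$$
> 4. Apply the selection rule to $w_j=p+(1+t_j)u_j-t_ju_{m+1}$ and $\Delta_j$, $0\le j\le m$. Output the result $w^{(k)}$.
>
> **end for**

**Theorem 4.6** (Almost-sure convergence without a threshold)**.** *Let $\alpha_k\in(0,1]$ be deterministic, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. For every $P,\mu,\Phi$ and $R$, the output $w^{(k)}$ converges almost surely.*

*If $\Lambda\ge\max\{\|A\|,\|A^{-1}\|\}$, the limit almost surely satisfies all bounds of Theorem 4.1 and inequality (7), with $\varepsilon_Q$ and $\varepsilon_R$ both multiplied by $1+\tau$.*

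The proof is in Appendix B.3. Each step costs $O(md)=O(d\tau^{-1}\log(2\Lambda/\tau))$ operations, so a crude value of $\Lambda$ suffices. On-policy, $\Lambda=1/(1-\gamma)$ is valid. For arbitrary $\mu$, comparison with the supremum norm shows that $\Lambda=(\min\mu)^{-1/2}/(1-\gamma)$ is valid.

Gradient-TD recursions already stabilize any nonsingular PBE, but they inherit its possibly unbounded error. Here the selection rule also controls the quality of the limit.

## 5 CONCLUSION

SFs at shorter horizons allow one reward model to keep both the residual norm of reward regression and the orthogonality of the PBE. This improves the on-policy factor, gives a horizon-free guarantee, and leads to an update that needs no stability threshold.

The analysis assumes a fixed policy and exact SFs, and we report no experiments. Optimality of the constant is proved for the stationary case with $\theta\in[1-\gamma^2,1]$; below this range the factor is already less than two. We do not claim optimality for reversible chains or for large mismatch. Whether logarithmically many discounts are necessary remains open.

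## A PROOFS FOR SECTION 3

### A.1 Proof of Lemma 3.1

Since $t\gamma/(1+t)=\beta$, we have $I+tA=(1+t)(I-\beta P)$. Hence
$$(A^{-1}+tI)\Psi_\beta=A^{-1}(I+tA)\Psi_\beta=(1+t)\Psi .$$
Apply $A^{-1}+tI$ to $h=R_0-\Psi_\beta u$ and use $A^{-1}R_0=Q-\Psi w_{\rm PRE}$. This gives
$$e+th=Q+tR_0-\Psi\big(w_{\rm PRE}+(1+t)u\big). \tag{9}$$
By (3), $\Gamma h=0$. Applying $\Gamma$ to (9) therefore yields
$$\Gamma e=\Psi\big(w^*+tu_\gamma-w_{\rm PRE}-(1+t)u\big)=\Psi(w^*-w).$$

Next take the inner product of (9) with $h$. Because $h\perp\mathrm{col}(\Psi)$,
$$\langle e,h\rangle+t\|h\|^2=\langle Q-\Psi w^*,h\rangle+t\langle R_0,h\rangle\le(\varepsilon_Q+t\varepsilon_R)\|h\| .$$
This is the first inequality in (5). The second follows from $2\|h\|\varepsilon_R\le\|h\|^2+\varepsilon_R^2$. ∎

### A.2 Proof of Lemma 3.3

If $\Gamma R_0=0$, then $(\beta,u)=(0,0)$ is balanced. Assume from now on that $\Gamma R_0\ne0$.

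The entries of $\Psi_\beta$ are rational in $\beta$, with no poles in $[0,\gamma]$. The rational function $\det M_\beta$ is positive at $\gamma$, so it has finitely many zeros. Away from them, define the rational functions
$$u(\beta)=M_\beta^{-1}\Psi^\top D_\mu R_0,\qquad \Delta(\beta)=\|R_0-\Psi_\beta u(\beta)\|^2-\varepsilon_R^2 .$$

At a zero of $\det M_\beta$ in $[0,\gamma]$ there are two possibilities.

- The function $u$ has a finite limit. We extend $u$ by this limit, and (3) holds there by continuity.
- The Euclidean norm of $u$ tends to infinity. Then $\Delta(\beta)\to+\infty$, because $\Psi_\beta$ is continuous and has full column rank on the compact interval $[0,\gamma]$.

So $\Delta$ extends to a continuous map $[0,\gamma]\to(-\infty,+\infty]$, and $u(\beta)$ solves (3) wherever $\Delta$ is finite.

Since $\Psi_0=\Phi$, the definition of $\varepsilon_R$ gives $\Delta(0)\ge0$. At the other end, $\Delta(\gamma)=-\|\Gamma R_0\|^2<0$. The intermediate value theorem gives a zero in $[0,\gamma)$. ∎

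## B PROOFS FOR SECTIONS 4.1 AND 4.3

### B.1 A bound for mixtures of candidates

Consider finitely many candidates with weights $\lambda_j>0$ summing to one, and let $\bar w=\sum_j\lambda_jw_j$. Stack their errors and residuals as $e=(e_j)_j$ and $h=(h_j)_j$.

In this subsection, stacked vectors carry the inner product $\sum_j\lambda_j\langle\cdot,\cdot\rangle$, and $P$, $A$ and $\Gamma$ act blockwise. Thus $h=Ae$ and $\Gamma h=0$. When $h\ne0$, put
$$y=\|h\|,\qquad x=\frac{\langle e,h\rangle}{y},\qquad z=\sqrt{\|e\|^2-x^2}.$$
So $x$ is the component of $e$ along $h$, and $z$ is the norm of its component orthogonal to $h$. We treat two settings together:

- **(a)** $\mu$ has mismatch at most $C$. Set $L=1+\gamma$ and $\chi=\gamma(C-1)/\sqrt C$.
- **(b)** $D_\mu P=P^\top D_\mu$. Set $L=\max\mathrm{spec}(A)$ and $\chi=0$.

**Lemma B.1.** *In either setting, $\ell L\,z^2\le(y-\ell x)(Lx-y)+\chi yz$.*

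*Proof.* The claim is equivalent to
$$\ell L\|e\|^2-(\ell+L)\langle e,h\rangle+\|h\|^2\le\chi yz. \tag{10}$$
In setting (b), $A$ is self-adjoint with spectrum in $[\ell,L]$. The left side equals $\langle(A-\ell I)e,(A-LI)e\rangle$, which is nonpositive.

For setting (a) we use the argument behind Wielandt's inequality. Let $c=(C-1)/(C+1)$, and rescale the stationary measure $\nu$ so that $|\nu/\mu-1|\le c$. Write $\langle\cdot,\cdot\rangle_\nu$ for the stacked inner product with $\nu$ in place of $\mu$, and let $f_\pm=e\pm Pe$. By Jensen's inequality and stationarity,
$$\langle f_-,f_+\rangle_\nu=\|e\|_\nu^2-\|Pe\|_\nu^2\ge0 .$$
The two inner products of $f_-$ and $f_+$ differ by at most $c\|f_-\|\|f_+\|$. Hence $-\langle f_-,f_+\rangle\le c\|f_-\|\|f_+\|$.

Let $S=(\|f_-\|^2\|f_+\|^2-\langle f_-,f_+\rangle^2)^{1/2}$ be the area spanned by $f_-$ and $f_+$. If $\langle f_-,f_+\rangle<0$, squaring the last inequality gives
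$$-\langle f_-,f_+\rangle\le\frac{c}{\sqrt{1-c^2}}\,S=\frac{C-1}{2\sqrt C}\,S .$$
If $\langle f_-,f_+\rangle\ge0$, this holds trivially.

Since $Pe=(e-h)/\gamma$, the pair $(f_-,f_+)$ is obtained from $(e,h)$ by a $2\times2$ matrix of determinant $-2/\gamma$. The area spanned by $e$ and $h$ is $yz$, so $S=2yz/\gamma$. Finally,
$$-\gamma^2\langle f_-,f_+\rangle=\|e-h\|^2-\gamma^2\|e\|^2=(1-\gamma^2)\|e\|^2-2\langle e,h\rangle+\|h\|^2 ,$$
which is the left side of (10). Combining these facts proves (10). ∎

**Lemma B.2.** *Let $\varepsilon\ge\varepsilon_Q$ and $\varepsilon,\rho>0$. Suppose that*
$$\|h\|\le\rho\qquad\text{and}\qquad\langle e,h\rangle\le\varepsilon\|h\|. \tag{11}$$
*Then $\|Q-\Psi\bar w\|^2\le\varepsilon^2+\|A^{-1}\|^2\rho^2$ for every $\mu$. In settings (a) and (b), also*
$$\|Q-\Psi\bar w\|\le\sqrt{\kappa_L(\rho/\varepsilon)}\;\varepsilon+\frac{\chi\rho}{\ell L}.$$

*Proof.* By Pythagoras, Lemma 3.1 and convexity,
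$$\|Q-\Psi\bar w\|^2=\varepsilon_Q^2+\Big\|\sum_j\lambda_j\Gamma e_j\Big\|^2\le\varepsilon^2+\|\Gamma e\|^2. \tag{12}$$
The first claim follows from $\|\Gamma e\|\le\|A^{-1}\|\|h\|$. If $h=0$, then $e=0$, and the second claim holds because $\kappa_L\ge1$. Assume $h\neq0$. Since $\Gamma h=0$, we have $\|\Gamma e\|\le z$.

We bound $H(x,y)=(y-\ell x)(Lx-y)$ using $x\le\varepsilon$ and $0<y\le\rho$. Let $\theta_0=2\ell L/(\ell+L)\in[\ell,L]$, and let $\bar\theta$ be the clipped value of $\rho/\varepsilon$. For fixed $y$, the function $H$ is concave in $x$ with maximum at $x=y/\theta_0$. There are two cases.

- If $y\le\theta_0\varepsilon$, then $H(x,y)\le(y/\theta_0)^2H(1,\theta_0)\le H(\varepsilon,\theta_0\varepsilon)$, because $H(1,\theta_0)\ge0$.
- If $y\ge\theta_0\varepsilon$, then $x\le\varepsilon\le y/\theta_0$, so $H(x,y)\le H(\varepsilon,y)$.

The function $H(\varepsilon,\cdot)$ is concave with maximum at $(\ell+L)\varepsilon/2$. In both cases, therefore,
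$$H(x,y)\le H(\varepsilon,\bar\theta\varepsilon)=\ell L\,K,\qquad K:=\big(\kappa_L(\rho/\varepsilon)-1\big)\varepsilon^2\ge0 .$$
Lemma B.1 now gives $z^2\le K+\chi\rho z/(\ell L)$, and hence $z\le\sqrt K+\chi\rho/(\ell L)$. By (12) and the triangle inequality in $\mathbb R^2$,
$$\|Q-\Psi\bar w\|\le\sqrt{\varepsilon^2+K}+\frac{\chi\rho}{\ell L}.$$
Since $\varepsilon^2+K=\kappa_L(\rho/\varepsilon)\,\varepsilon^2$, the second claim follows. ∎

### B.2 Proof of Theorem 4.1 and Corollary 4.2

If $\varepsilon_R=0$, a balanced candidate has $h=e=0$, and $\Psi\hat w=Q$. Otherwise, by (5), a balanced candidate satisfies (11) with $(\varepsilon,\rho)=(\varepsilon_Q,\varepsilon_R)$. Apply Lemma B.2 to this single candidate. The first claim and setting (a) give (iii), and $C=1$ gives (i). Setting (b) gives (ii).

For the corollary, it suffices to show $\kappa(\theta)\le2\theta/(1-\gamma)$. If $\theta\ge1-\gamma^2$, then $\bar\theta\le\theta$, so $\kappa(\theta)\le2\theta/(1-\gamma^2)$. Otherwise $\kappa(\theta)=1+\gamma^2\le2$, and $\theta\ge1-\gamma$ by (1). This proves (7). The last statement follows from $\varepsilon_R\le\|R\|$. ∎

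### B.3 Proof of Theorem 4.6

**Step 1: the grid avoids exceptional points.** By Appendix A.2, $\det M_\beta$ has finitely many zeros. If $\Gamma R_0\ne0$, the rational function $\Delta(\beta)$ is nonzero at $\gamma$, so it also has finitely many zeros. Each $\beta_j$ with $j\le m$ is strictly increasing in $t_0$. Thus, almost surely, every $M_{\beta_j}$ is nonsingular, and either $\Gamma R_0=0$ or every $\Delta(\beta_j)$ is nonzero. Condition on such a $t_0$.

**Step 2: the linear iterates converge.** We use the linear case of Borkar and Meyn (2000, Theorems 2.1 and 2.2). Consider a recursion $x_{k+1}=x_k+\alpha_k(Gx_k+b+\xi_k)$ with our step sizes. Suppose that $G$ is Hurwitz and that $\xi_k$ is a martingale difference whose conditional second moment is at most a constant times $1+\|x_k\|_2^2$. Then $x_k\to-G^{-1}b$ almost surely.

The variables $(p,v_j,u_j)$ follow a recursion of this form. The noise condition holds because features and rewards are bounded. The mean field is
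$$\dot p=\Phi^\top D_\mu(R-\Phi p),\qquad \dot v_j=\Psi^\top D_\mu(R-\Phi p)-M_{\beta_j}u_j-v_j,\qquad \dot u_j=M_{\beta_j}^\top v_j .$$
Its matrix is block triangular, with diagonal blocks
$$-\Phi^\top D_\mu\Phi\qquad\text{and}\qquad\begin{pmatrix}-I&-M_{\beta_j}\\ M_{\beta_j}^\top&0\end{pmatrix}.$$
The first block is negative definite. By the singular value decomposition, the eigenvalues $\zeta$ of the other blocks solve $\zeta^2+\zeta+\sigma^2=0$, where $\sigma>0$ is a singular value of $M_{\beta_j}$. They therefore have negative real parts. Hence $p\to w_{\rm PRE}$, $v_j\to0$ and $u_j\to u(\beta_j)$ almost surely.

**Step 3: the discrepancies converge.** Fix $j$ and write the update as
$$\Delta^{(k+1)}=(1-\alpha_k)\Delta^{(k)}+\alpha_k(c_k+\xi_k),$$
where $c_k$ is the conditional mean of $g_j^2-g^2$. The reward variance cancels, so
$$c_k=\|R-\Phi p-\Psi_{\beta_j}u_j\|^2-\|R-\Phi p\|^2\ \longrightarrow\ \Delta(\beta_j).$$
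By Step 2, the conditional variances of $\xi_k$ are almost surely bounded. The martingale $\sum_k\alpha_k\xi_k$ thus has finite predictable quadratic variation and converges. Let $T_k=\sum_{n\ge k}\alpha_n\xi_n$, so that $T_k\to0$. Then $Z_k=\Delta^{(k)}+T_k$ satisfies
$$Z_{k+1}=(1-\alpha_k)Z_k+\alpha_k(c_k+T_k).$$
As $\sum_k\alpha_k=\infty$, both $Z_k$ and $\Delta^{(k)}$ tend to $\Delta(\beta_j)$.

**Step 4: the output converges.** Let $\bar w$ be the result of the selection rule on the exact candidates $(\beta_j,u(\beta_j))$. If $\Gamma R_0=0$, every $w_j$ tends to $w_{\rm PRE}=\bar w$, and so does any convex combination of them. Otherwise all limiting discrepancies are nonzero. The signs of the estimates are then eventually correct, and the weight in (8), if used, converges. In both cases $w^{(k)}\to\bar w$.

**Step 5: the limit satisfies the bounds.** If $\varepsilon_R=0$, then $\bar w=w_{\rm PRE}$ is exact. Otherwise we verify (11) with
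$$\varepsilon=(1+\tau)\varepsilon_Q,\qquad \rho=(1+\tau)\varepsilon_R .$$
Since $\rho/\varepsilon=\theta$, Lemma B.2 and the argument of Appendix B.2 then finish the proof. Write $\Delta_j=\Delta(\beta_j)$, and let $y=\|h\|$ for the selected candidate or mixture.

*Case $i=0$.* Here $y\le\varepsilon_R$. By (5), (1) and $t_0\Lambda\le\tau$,
$$\langle e,h\rangle\le(\varepsilon_Q+t_0\varepsilon_R)\,y\le(1+\tau)\varepsilon_Q\,y .$$

*Case $1\le i\le m$.* Average (5) over the two candidates. The discrepancy terms cancel by (8), and Cauchy–Schwarz gives $\langle e,h\rangle\le\varepsilon_Q\,y$. Equation (8) also gives $\lambda\Delta_{i-1}=-(1-\lambda)(1+\tau)\Delta_i$. Using $\Delta_i\ge-\varepsilon_R^2$,
$$y^2-\varepsilon_R^2=\lambda\Delta_{i-1}+(1-\lambda)\Delta_i=-(1-\lambda)\tau\Delta_i\le\tau\varepsilon_R^2 .$$

*Case where all $\Delta_j>0$.* The rule selects candidate $m$, and (5) gives $\langle e,h\rangle\le\varepsilon_Q\,y$. By (5), (1) and $\|e\|\le\Lambda y$,
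$$t_m\,y\,(y-\varepsilon_R)\le\varepsilon_Q\,y-\langle e,h\rangle\le\Lambda\,y\,(\varepsilon_R+y).$$
The choice of $m$ ensures $t_m\ge3\Lambda/\tau$. Therefore
$$y\le\frac{1+\tau/3}{1-\tau/3}\,\varepsilon_R\le(1+\tau)\varepsilon_R .$$
So (11) holds in all three cases. ∎

## C EXAMPLES AND LOWER BOUNDS

All examples have one action and deterministic rewards. Each uses instances that the rule cannot tell apart, as do the lower bounds of Mou et al. (2023) and Amortila et al. (2023).

### C.1 Proof of Theorem 4.4

**A Gaussian pair.** Let $c=(1-\theta)/\gamma\in[0,\gamma]$. For independent standard normal variables $X,Y,Z$, define two transitions from the state $(X,Y)$:
$$X'=\gamma X+\sqrt{1-\gamma^2}\,Z,\qquad Y'=cY\pm\sqrt{1-c^2}\,\big(\sqrt{1-\gamma^2}\,X-\gamma Z\big).$$
The variables $X'$, $Y$ and $\sqrt{1-\gamma^2}X-\gamma Z$ are independent standard normals. Hence the standard Gaussian law on $\mathbb R^2$ is stationary for both kernels $P_\pm$. With $b=\sqrt{(1-c^2)(1-\gamma^2)}$,
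$$P_\pm X=\gamma X,\qquad P_\pm Y=cY\pm bX .$$

Take $\Phi=X$ and $R=Y$. Direct substitution gives $\Psi=X/(1-\gamma^2)$ and
$$Q_\pm=\frac Y\theta\pm qX,\qquad q=\frac{\gamma b}{\theta(1-\gamma^2)} .$$
So $\varepsilon_R=1$, $\varepsilon_Q=1/\theta$ and $\Gamma Q_\pm=\pm qX$. Moreover,
$$1+\frac{q^2}{\varepsilon_Q^2}=\frac{1-\gamma^2c^2}{1-\gamma^2}=\frac{\theta(2-\theta)}{1-\gamma^2}=\kappa(\theta). \tag{13}$$

**Finite instances.** Partition each axis at the points $j2^{-n}$, $|j|\le n2^n$. The states are the product cells, and $\mu$ is their Gaussian mass. The transition probability between two cells is the probability that $(X',Y')$ lies in the second, given that $(X,Y)$ lies in the first. Then $\mu$ is positive and stationary.

Let $E_n$ be conditional expectation given the cell. The transition operators are $E_nP_\pm E_n$. Take $\Phi=E_nX$ and $R=E_nY$.

The variables $X$ and $Y$ are independent, and $X'$ involves neither $Y$ nor the sign. The $X$-cell therefore evolves as a Markov chain with the same kernel in both instances. All $\Psi_\beta$ are functions of the $X$-cell and agree between the instances, as do their conditional laws at the next state. Every SF-based rule thus has the same output law in both.

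**Passing to the limit.** The partitions are nested and generate the Borel sets, so $E_n\to I$ strongly in Gaussian $L^2$. All the operators are contractions, so $(E_nP_\pm E_n)^kE_nf\to P_\pm^kf$ for every $k$ and $f$. By dominated convergence in the discounted series, the finite SFs and Q-functions converge to those of the Gaussian pair. Consequently,
$$\varepsilon_R\to1,\qquad \varepsilon_{Q,\pm}\to1/\theta,\qquad \Gamma Q_\pm\to\pm qX .$$

In the finite instances, every $w$ satisfies
$$\frac12\sum_\pm\|Q_\pm-\Psi w\|^2\ge\frac12\sum_\pm\varepsilon_{Q,\pm}^2+\frac14\|\Gamma Q_+-\Gamma Q_-\|^2 .$$
By (13), the right side tends to $\kappa(\theta)/\theta^2$. Take expectations over the common output law and choose $n$ large. ∎

### C.2 Proof of Proposition 4.5

Let the states be $\mathbb Z_N$, with $\mu$ uniform, and put $\omega=2\pi/N$. The first instance moves by the rotation $s\mapsto s+1$, and the second by the reflection $s\mapsto-s-1$. Both preserve $\mu$. Use
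$$\phi(s)=\cos(\omega s)-\gamma\cos(\omega(s+1)),\qquad R(s)=\cos(\omega(s+\tfrac12)).$$
Because cosine is even, both instances have $\psi(s)=\cos(\omega s)$ and $\psi(s')=\cos(\omega(s+1))$. A single-discount rule therefore has the same output law on both. Every unit-amplitude sinusoid of frequency $\omega$ has norm $1/\sqrt2$, so $\varepsilon_R\le1/\sqrt2$.

For the rotation, $|1-\gamma e^{\mathrm i\omega}|=|e^{-\mathrm i\omega}-\gamma|\ge\sin\omega\ge4/N$. Hence
$$(1-\gamma)\|Q_1\|=\frac{1-\gamma}{\sqrt2\,|1-\gamma e^{\mathrm i\omega}|}\le\frac1{4\sqrt2\,N}.$$
The reflection fixes $R$, so $(1-\gamma)Q_2=R$. The distance from $R$ to the span of $\psi$ is $\sin(\omega/2)/\sqrt2$.

Both instances thus have $(1-\gamma)\varepsilon_Q\le\pi/(\sqrt2N)$, and (7) gives $(1-\gamma)\|Q-\Psi\hat w\|\le\sqrt{\pi/N}$. On the other hand,
$$(1-\gamma)\|Q_1-Q_2\|\ge\frac1{\sqrt2}\Big(1-\frac1{4N}\Big)\ge\frac23 .$$
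The triangle inequality proves (i).

For (ii), take the disjoint union of the two chains with uniform $\mu$ and $d=2$. Each feature equals $\phi$ on one component and zero on the other. The errors $\varepsilon_Q$ and $\varepsilon_R$ are root mean squares of the component errors, so the bound for $\hat w$ is unchanged.

The equation for $w_\eta$ splits into two identical scalar equations. Their coefficient is positive, since $\langle\psi,\phi\rangle\ge(1-\gamma)\|\psi\|^2$. So both coordinates of $w_\eta$ equal one number $v$, and
$$\|Q-\Psi w_\eta\|^2=\frac12\sum_{i=1}^2\|Q_i-v\psi\|^2\ge\frac14\|Q_1-Q_2\|^2\ge\frac1{9(1-\gamma)^2}. \qquad∎$$

### C.3 The mismatch term

Take two states with $\mu$ uniform, $\Phi=(1,1)^\top$ and $R=(1,-1)^\top$. Let $c=(C-1)/(C+1)$, and let both rows of $P_\pm$ equal $\frac12(1\pm c,\,1\mp c)$. Both instances have mismatch $C$, and all their SFs are the same constants. Moreover,
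$$Q_\pm=R\pm\frac{\gamma c}{1-\gamma}\,\Phi,\qquad \varepsilon_Q=\varepsilon_R=1 .$$
Every SF-based rule therefore has expected error at least $\gamma c/(1-\gamma)$ on one of the two instances. The second term of (6) exceeds this by the factor $(C+1)/((1+\gamma)\sqrt C)$, which tends to one as $C,\gamma\to1$. That term dominates (6) when $C-1\gg\sqrt{1-\gamma}$, so (6) is asymptotically sharp in this regime.
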